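# Relative Coverage of Observed and Expected Fisher Information without Bounds on Second Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence regions around a maximum likelihood estimate (MLE) are usually built from the observed or the expected Fisher information matrix (FIM). Existing comparisons assume enough regularity to make both consistent. We ask what can happen when the MLE is only known to be efficient. For continuous i.i.d. data, we determine all joint limit laws of the MLE and the inverse observed FIM. As a consequence, an interval or ellipsoid based on the observed FIM never has higher limiting coverage than the one based on the expected FIM, once coverage is averaged over the parameter. Its coverage can tend to zero. In dimension $p$, a bounded moment of the Hessian of any order above $\max(1,p/2)$ restores consistency, and this threshold is sharp.

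**Index Terms:** MLE, observed FIM, expected FIM, coverage probability, Young measure

## I. Introduction

Interval estimation in a parametric model usually starts from the limit
$$\sqrt n(\hat\theta_n-\theta)\xrightarrow{\text{dist}}N(0,F(\theta)^{-1}),\tag{1}$$
where $\hat\theta_n$ is the MLE of $\theta\in\mathbb R^p$ and $F$ is the FIM of one observation. To use (1), one replaces $F(\theta)$ by the expected FIM $F(\hat\theta_n)$ or by the observed FIM $H_n$. The first choice can be justified with conditions on first derivatives alone [2]. The second is normally justified by an integrable bound on the supremum of the Hessian over a neighborhood [3], or by assuming that the local log-likelihood converges together with its second derivatives [4]. In this paper we drop these assumptions and ask in which direction the observed FIM can err.

Earlier comparisons concern models in which both choices are consistent. Efron and Hinkley [5] favor the observed FIM for estimating a conditional variance, and Lindsay and Li [6] favor it for estimating the realized squared error. Cao [7] favors the expected FIM for the unconditional covariance. Yuan and Spall [8], for a scalar parameter, and Jiang [1], for a vector parameter, show that the expected FIM gives a confidence level whose mean-squared error (MSE) is asymptotically no larger. The conclusion of [1] also suggests that the expected FIM gives the *higher* level, which an MSE comparison does not establish. We prove a first-order form of this statement for actual coverage. It contrasts with the jackknife and the bootstrap, whose variance estimates err on the large side under weak assumptions [9], [10].

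Our argument starts from the Kac–Rice description of the density of an estimator, due to Skovgaard [11]. We apply it on a contact set, as in the Alexandrov–Bakelman–Pucci principle. The limit laws turn out to be gradient Young measures in the sense of the calculus of variations [12]. We also use the parameter-shift argument from the theory of superefficiency [13]. We are not aware of earlier work describing the limits of an inconsistent observed FIM at an efficient MLE.

## II. Mathematical Modeling

### A. Problem Description

Let $X_1,\dots,X_n$ be i.i.d. with density $f(x,\theta)>0$ on an open set $\mathcal X\subset\mathbb R^d$, where $\theta$ ranges over an open set $\Theta\subset\mathbb R^p$. Put $l=-\log f$ and $L_n(\theta)=\sum_i l(X_i,\theta)$. With $\nabla$ and $D^2$ denoting derivatives in $\theta$, define
$$H_n=n^{-1}D^2L_n(\hat\theta_n),\qquad F(\theta)=E_\theta[\nabla l\,\nabla l^T].$$
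Under the usual conditions $F(\theta)=E_\theta D^2l$. We call this the *information identity* and assume it only where stated. Write
$$V=F(\theta)^{-1},\qquad M_n=H_n^{-1},\qquad Z_n=\sqrt n(\hat\theta_n-\theta).$$

Let $\phi,\Phi$ be the standard normal density and distribution function, and let $z_j=\Phi^{-1}(1-\alpha_j/2)$. We consider three regions.

- The interval $CI_{H_{jj}}$ covers the $j$th component when $|Z_{nj}|\le z_j\sqrt{M_{n,jj}}$.
- The Bonferroni box $CI_H$ is the product of these intervals.
- For a $k\times p$ matrix $B$ of rank $k$, the ellipsoid $CE_H$ covers $B\theta$ when $(BZ_n)(BZ_n)^T\preceq c\,BM_nB^T$. Here $c$ is the $1-\alpha$ quantile of $\chi^2_k$.

If $H_n$ is singular, each region is the whole space. Replacing $H_n$ by $F(\hat\theta_n)$ gives $CI_{F_{jj}}$, $CI_F$ and $CE_F$.

The criterion of [1] is
$$\mathrm{MSE}_{H_{jj}}=E_\theta[\pi_j(M_{n,jj})-(1-\alpha_j)]^2,\qquad \pi_j(x)=2\Phi\big(z_j\sqrt{x/V_{jj}}\big)-1.$$
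We use $V$ in place of $n\,\mathrm{cov}(\hat\theta_n)$, which need not exist here.

### B. Notation

Define the normalized score and the local process by
$$S_n=-n^{-1/2}\nabla L_n(\theta),\qquad \Lambda_n(t)=L_n(\theta+t/\sqrt n)-L_n(\theta).$$
The MLE corresponds to the minimizer $Z_n$ of $\Lambda_n$, and $H_n=D^2\Lambda_n(Z_n)$. Throughout, $K$ is a closed ball centered at $0$.

Let $U$ be uniform on $(0,1)^p$. A *generator* is a law of $V+D^2h(U)$, where $h\in C_c^\infty((0,1)^p)$ and $V+D^2h\succ0$ everywhere. We write $\mathcal Y(V)$ for the weak closure of the set of generators.

The map $M\mapsto N=M(I+M)^{-1}$ embeds the positive semidefinite matrices in the compact set $\{0\preceq N\preceq I\}$. A *test function* $\psi(M)$ is a nonnegative continuous function of $N$ on that set. For $M=H^{-1}$ we have $N=(I+H)^{-1}$, so $\psi(H^{-1})$ is defined and uniformly continuous on all $H\succeq0$. Put
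$$\bar\psi(V)=\sup_{\nu\in\mathcal Y(V)}\int\psi\,d\nu.$$
The Hessian of a nonsmooth convex function means its Alexandrov Hessian, which exists almost everywhere.

### C. Conditions

We assume the following at every $\theta$.

**C1.** The function $l$ is twice continuously differentiable in $(x,\theta)$. The vectors $\partial_{x_i}\nabla l(x,\theta)$, for $x\in\mathcal X$ and $i\le d$, span $\mathbb R^p$.

**C2.** $F$ is finite, continuous and positive definite.

**C3.** With probability tending to one, $\hat\theta_n$ maximizes the likelihood, and $Z_n=VS_n+o_P(1)$.

When $\hat\theta_n$ is not a maximizer we set $H_n=0$. The span condition is automatic if $\mathcal X$ is connected. Indeed, if it fails, some combination of the scores is constant, hence zero, which contradicts C2.

Under C1–C3, $CI_{F_{jj}}$ and $CE_F$ have asymptotically nominal coverage. No bound on $D^2l$ is assumed.

### D. Existing lemmas

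**Lemma 1** ([2, Lemma 7.6, Theorems 7.2 and 5.39]). Under C1 and C2, the score has mean zero and $-\Lambda_n(t)=t^TS_n-\frac12t^TFt+o_P(1)$ for each $t$. Condition C3 holds if the MLE is consistent and $l(x,\cdot)$ is locally Lipschitz with a square-integrable Lipschitz constant.

**Lemma 2** (Prékopa [14], Ehrhard [15]). A convolution of log-concave functions is log-concave. If $\xi$ is a nondegenerate Gaussian vector and $g(s)=P(|\xi_j|\le z_js_j\text{ for all }j)$, then $\log g$ and $\Phi^{-1}(g)$ are concave on $(0,\infty)^p$.

**Lemma 3** (Calderón–Zygmund [16]). Let $r>\max(1,p/2)$ and $e\in C^2(3K)$. Let $\mathcal M$ be the Hardy–Littlewood maximal function of $\|D^2e\|^r1_{3K}$. For $t,t'\in K$,
$$|e(t')-e(t)-\nabla e(t)^T(t'-t)|\le C\,\mathcal M(t)^{1/r}|t'-t|^2 .$$
Moreover, $\mathrm{vol}\{\mathcal M>\epsilon\}\le C\epsilon^{-1}\int_{3K}\|D^2e\|^r$.

The second bound is the maximal inequality. For the first, the Sobolev inequality approximates $e$ by an affine function on the ball of radius $\rho$ about $t$, with uniform error $C\rho^2\mathcal M(t)^{1/r}$. One then sums over dyadic radii.

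## III. Theoretical Analysis

### A. Preliminary results

**Lemma 4.**

(a) The set $\mathcal Y(V)$ is compact and convex. Each $\nu\in\mathcal Y(V)$ satisfies
$$\int\det(BMB^T)\,d\nu\le\det(BVB^T)\quad\text{for every matrix }B.\tag{2}$$
In particular, $\int M\,d\nu\preceq V$. For $p=1$, $\mathcal Y(V)$ consists of all laws on $[0,\infty)$ with mean at most $V$.

(b) Let convex functions $u_n$ converge to $q(w)=\frac12w^TVw$ uniformly on an open set $O$. For $0\le\omega\in C_c(O)$ and any test function $\psi$,
$$\limsup_n\int\omega\,\psi(D^2u_n)\,dw\le\bar\psi(V)\int\omega\,dw.$$

*Proof:* (a) The integral of a minor of a Jacobian depends only on the boundary values of the map. By the Cauchy–Binet formula, generators therefore satisfy (2) with equality. Fatou's lemma gives (2) for their limits, and the resulting bound on the trace gives compactness. To form a mixture of generators, tile the cube with small cubes and place a rescaled potential $h$ in each.

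For $p=1$, consider a positive smooth function on $(0,1)$ that has mean $V$, is symmetric about $1/2$, and equals $V$ near the endpoints. It has the form $V+h''$ with $h$ compactly supported. The laws of such functions approximate any law with mean at most $V$, because a missing part of the mean can be placed in a narrow spike.

(b) It suffices to treat the indicator of a closed cube in $O$. Take a smooth cutoff $0\le\zeta\le1$ supported inside the cube and equal to one on a subcube of relative volume $1-\epsilon$. Choose $\lambda>0$ with $\epsilon V+\lambda D^2\zeta\succ0$, and put
$$\tilde u_n=\max\{q,\ (1-\epsilon)u_n+\epsilon q+\lambda(\zeta-\tfrac12)\}.$$
This function is strongly convex. For large $n$ it equals $q$ near the boundary, and on the subcube its Hessian is $(1-\epsilon)D^2u_n+\epsilon V$.

Mollifications of $\tilde u_n-q$ give generators, after rescaling the cube. The corresponding Hessians converge almost everywhere to $D^2\tilde u_n$. Hence the average of $\psi(D^2\tilde u_n)$ over the cube is at most $\bar\psi(V)$. Finally, $\psi((1-\epsilon)M+\epsilon V)\to\psi(M)$ uniformly in $M$ as $\epsilon\to0$. ∎

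The next lemma sets aside a well-behaved part of the sample. That part acts on the remaining log-likelihood as a Gaussian linear tilt.

**Lemma 5.** Fix $\theta$. On an enlarged probability space there are a $\sigma$-field $\mathcal G_n$, a $\mathcal G_n$-measurable $C^2$ function $g_n$, and a $\mathcal G_n$-measurable vector $a_n=O_P(1)$ with the following properties. For every $K$,
$$\Lambda_n(t)=g_n(t)-S_n^Tt+r_n(t),\qquad \|r_n\|_{C^2(K)}=o_P(1),\qquad \nabla r_n(0)=0.$$
Given $\mathcal G_n$, the vector $S_n-\nabla r_n(t)$ has density $\gamma(\cdot-a_n)+o_P(1)$, uniformly in the argument and in $t\in K$. Here $\gamma$ is a fixed nondegenerate centered normal density.

*Proof:* By C1, choose $x^1,\dots,x^p\in\mathcal X$ and one coordinate of each so that the corresponding derivatives of $\nabla l(\cdot,\theta)$ are linearly independent. Let $Q$ be the uniform law on a small closed box around $(x^1,\dots,x^p)$ in $\mathcal X^p$.

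For $\theta'$ near $\theta$, regard the block score $\sum_{i\le p}\nabla l(y^i,\theta')$ as a function of the chosen coordinates. On the box its Jacobian is uniformly close to one invertible matrix. Thus, under $Q$, the block score is bounded and has a bounded density, uniformly in $\theta'$.

The law of a block of $p$ observations can be written as $\kappa Q+(1-\kappa)Q'$ with $\kappa>0$. Generate each block by first tossing a coin to select the component. With probability tending to one, at least $m=\lfloor\kappa n/(2p)\rfloor$ blocks come from $Q$, and we work on this event. Let $\mathcal G_n$ be generated by the tosses and by all observations outside the first $m$ such blocks.

Let $\Delta_n(t)$ be the contribution of these $m$ blocks to $\Lambda_n(t)$, minus its conditional mean. Put
$$W_n=-\nabla\Delta_n(0),\qquad r_n(t)=\Delta_n(t)+W_n^Tt,$$
$$a_n=S_n-W_n,\qquad g_n(t)=\Lambda_n(t)-\Delta_n(t)+a_n^Tt.$$
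Then $a_n$ and $g_n$ are $\mathcal G_n$-measurable, and $a_n$ is tight. The law of large numbers and uniform continuity on the box give $D^2r_n\to0$ uniformly on $K$, in probability.

Finally, $S_n-\nabla r_n(t)-a_n=-\nabla\Delta_n(t)$ is a centered normalized sum of $m$ i.i.d. block scores. Their covariances converge uniformly in $t\in K$. Their characteristic functions are uniformly bounded in $L^2$, and have modulus at most $1-c_0\min(|y|^2,1)$ at frequency $y$, for some $c_0>0$. Fourier inversion gives the uniform local limit theorem. ∎

Fix $K$. Choose $\epsilon_n\to0$ so that the event
$$E_n=\{\hat\theta_n\text{ is a maximizer},\ |Z_n-VS_n|\le\epsilon_n,\ \|r_n\|_{C^2(K)}\le\epsilon_n\}$$
has probability tending to one. Call a sequence of outcomes of $\mathcal G_n$, possibly along a subsequence, *regular* if three things hold: $a_n$ converges to some $a$, $P(E_n\mid\mathcal G_n)\to1$, and the density error in Lemma 5 tends to zero.

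Since $a_n$ is tight, any sequence of $\mathcal G_n$-events with probabilities bounded away from zero contains a regular sequence. To bound a conditional expectation asymptotically, it is therefore enough to do so along regular sequences.

For $\eta>0$, define
$$G_n(t)=g_n(t)+\eta|t|^2,\qquad u_n(w)=\max_{t\in K}\{w^Tt-G_n(t)\},\qquad V_\eta=(F+2\eta I)^{-1}.$$
The *contact set* $\Gamma_n$ consists of the points $t\in K/2$ such that
$$G_n(t')\ge G_n(t)+\nabla G_n(t)^T(t'-t)+\tfrac\eta2|t'-t|^2\quad\text{for all }t'\in K.$$

**Lemma 6.** The following hold along a regular sequence.

(a) After subtracting a constant, $u_n(w)\to\frac12w^TV_\eta w$ uniformly on $V_\eta^{-1}K$. On $\Gamma_n$, the map $\nabla G_n$ is injective, and
$$\nabla G_n(t)=V_\eta^{-1}t+o(1)\ \text{ uniformly},\qquad D^2u_n(\nabla G_n(t))=D^2G_n(t)^{-1}.$$

(b) For large $n$, on $E_n\cap\{Z_n\in K/2\}$ we have $Z_n\in\Gamma_n$. For Borel sets $T\subset\Gamma_n$,
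$$P(E_n,\ Z_n\in T\mid\mathcal G_n)\le\int_T[\gamma(Ft-a)+o(1)]\det D^2G_n(t)\,dt,\tag{3}$$
where the error term is uniform in $t$ and $T$.

*Proof:* (a) Let $v_n(w)=\max_K\{w^Tt-g_n(t)\}$, and shift $g_n$ so that $v_n(0)=0$. These functions are convex and uniformly Lipschitz.

Fix $t$ in the interior of $K$. Since $S_n$ has a positive limiting density, $E_n$ contains outcomes with $S_n\to Ft$. The corresponding minimizers $t_n$ satisfy
$$t_n\to t,\qquad (Ft)^Tt_n-g_n(t_n)\ge v_n(Ft)-o(1).$$
Thus $t$ is a subgradient at $Ft$ of every limit point of $v_n$. It follows that $v_n(w)\to\frac12w^TVw$ uniformly on $FK$. Consequently,
$$g_n(t)\ge\tfrac12t^TFt-o(1)\ \text{ uniformly on }K,\qquad g_n(t_n)\to\tfrac12t^TFt.$$
These two facts give matching upper and lower bounds for $u_n(V_\eta^{-1}t)$. This proves convergence of $u_n$. By convexity, its subgradients converge uniformly on compact subsets of the interior.

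If $t\in\Gamma_n$ and $w=\nabla G_n(t)$, then $t$ is the unique maximizer in the definition of $u_n(w)$. It is interior and nondegenerate. This gives injectivity, and the implicit function theorem gives $\nabla u_n(w)=t$ and the formula for $D^2u_n$.

Suppose $|w-V_\eta^{-1}t|>\delta$ for a small fixed $\delta$. Let $e$ be the direction of this difference, put $w'=V_\eta^{-1}t+\delta e$, and take $t'\in\partial u_n(w')$. Monotonicity of subgradients gives
$$0\le e^T(t-t')=-\delta e^TV_\eta e+o(1),$$
which is impossible for large $n$.

(b) On $E_n$, we have $D^2(G_n-\Lambda_n)\succeq\eta I$ on $K$ for large $n$. A minimizer $Z_n\in K/2$ therefore belongs to $\Gamma_n$, and $0\preceq H_n\preceq D^2G_n(Z_n)$.

Take an open set $O$ with $T\subset O\subset K$. Let $b_\epsilon$ be the volume of a ball of radius $\epsilon$, and put
$$I_\epsilon=b_\epsilon^{-1}\int_O|\det D^2G_n(t)|\,1\{|\nabla\Lambda_n(t)|<\epsilon\}\,dt.$$
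On $E_n\cap\{Z_n\in T\}$, the substitution $t=Z_n+\epsilon y$ and Fatou's lemma give
$$\liminf_{\epsilon\to0}I_\epsilon\ge\det D^2G_n(Z_n)/\det H_n\ge1.$$
The ratio is infinite if $H_n$ is singular. Take conditional expectations and apply Fatou's lemma again. By Lemma 5, the probability in (3) is at most
$$\int_O[\gamma(\nabla g_n(t)-a_n)+o(1)]\,|\det D^2G_n(t)|\,dt.$$
Shrink $O$ to $T$ in measure. By (a), $\nabla g_n(t)=Ft+o(1)$ on $\Gamma_n$, which gives (3). ∎

### B. Main results

We first describe the limits at a fixed parameter. We then compare coverage and give a condition for consistency.

**Theorem 1.** Assume C1–C3 and fix $\theta$. Then $H_n$ is invertible with probability tending to one, and $M_n$ is tight. For every subsequential limit $(Z,M)$ of $(Z_n,M_n)$, the conditional law of $M$ given $Z$ belongs almost surely to $\mathcal Y(V)$. In particular,
$$E[M\mid Z]\preceq V,\qquad E[\det M\mid Z]\le\det V,$$
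and
$$\limsup_nP_\theta(\theta_j\in CI_{H_{jj}})\le1-\alpha_j+2z_j\phi(z_j)-\alpha_jz_j^2.\tag{4}$$

*Proof:* Take a test function $\psi$ and $0\le\omega\in C_c(\mathbb R^p)$. Choose $K$ so that $K/2$ contains the support of $\omega$. On $E_n\cap\{Z_n\in K\}$ we have $D^2G_n(Z_n)=H_n+2\eta I+o(1)$.

Along a regular sequence, apply Lemma 6 and substitute $w=\nabla G_n(t)$. The sets $\nabla G_n(\Gamma_n)$ are uniformly bounded, so the error terms integrate to $o(1)$. After enlarging the domain of integration we obtain
$$E[\omega(Z_n)\psi((H_n+2\eta I)^{-1})\mid\mathcal G_n]\le\int\omega(V_\eta w)\gamma(FV_\eta w-a)\psi(D^2u_n(w))\,dw+o(1).$$
By Lemma 4(b), the upper limit is at most
$$\bar\psi(V_\eta)\int\omega(V_\eta w)\gamma(FV_\eta w-a)\,dw.$$

Now let $\eta\to0$. Adding $V-V_\eta\succeq0$ maps $\mathcal Y(V_\eta)$ into $\mathcal Y(V)$, so $\bar\psi(V_\eta)\le\bar\psi(V)+o(1)$. The integral tends to $\int\omega(Vw)\gamma(w-a)\,dw$, which is the limit of $E[\omega(Z_n)\mid\mathcal G_n]$. Removing the conditioning gives
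$$\limsup_nE_\theta[\omega(Z_n)\{\psi(M_n)-\bar\psi(V)\}]\le0.\tag{5}$$

Take a subsequential limit with $M_n$ in the compactified space. By (5), almost surely $E[\psi(M)\mid Z]\le\bar\psi(V)$ for a countable dense family of test functions. Since $\mathcal Y(V)$ is compact and convex, the Hahn–Banach theorem places the conditional law in $\mathcal Y(V)$. Such laws live on finite matrices, which proves invertibility and tightness.

The moment bounds follow from (2). By Markov's inequality, the conditional coverage given $Z$ is at most $\min(1,z_j^2V_{jj}/Z_j^2)$. Its expectation is the right side of (4). ∎

For a 95% interval, the bound (4) is about 0.987. Section IV shows that it cannot be lowered at a single parameter value. However, the excess over the nominal level disappears under any averaging by a density.

**Theorem 2.** Assume C1–C3, and let $\mu$ be any probability density on $\Theta$.

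(a) For every $B$ and $\alpha$,
$$\limsup_n\int\big[P_\theta(B\theta\in CE_H)-P_\theta(B\theta\in CE_F)\big]\mu(\theta)\,d\theta\le0.\tag{6}$$
This includes the intervals, by taking $k=1$.

(b) The average coverage of $CI_{H_{jj}}$ tends to $1-\alpha_j$ if and only if $\int\mathrm{MSE}_{H_{jj}}\,\mu\,d\theta\to0$.

(c) Inequality (6) also holds for the boxes $CI_H$ and $CI_F$, provided $\sum_j\alpha_j(2+z_j^2)\le1$.

The condition in (c) holds for the 95% Bonferroni box with equal $\alpha_j$ whenever $p\le2000$. In a location family with an equivariant MLE, coverage does not depend on $\theta$, so the conclusions hold at every $\theta$.

*Proof:* Draw $\theta$ from $\mu$, and take a subsequential limit $(\theta,Z,M)$. Because the law of $\theta$ is fixed, convergence also holds after multiplying by bounded measurable functions of $\theta$. Given $\theta$, the vector $Z$ is $N(0,V)$. By (5), Fatou's lemma and the separation argument above, the law of $M$ given $\theta$ belongs to $\mathcal Y(V)$.

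We first show that $Z$ and $M$ are independent given $\theta$. Put $m_n(\theta)=E_\theta\psi(M_n)$, extended by zero outside $\Theta$. Since $\psi(M_n)$ is a statistic, Lemma 1 and C3 give, for $b\in\mathbb R^p$ and $R>0$,
$$m_n(\theta+b/\sqrt n)\ge E_\theta\big[\psi(M_n)\min\{R,e^{b^TFZ_n-b^TFb/2}\}\big]-o(1).$$
Translation is continuous in $L^1$. Hence $m_n(\theta+b/\sqrt n)-m_n(\theta)$ integrates to $o(1)$ against any integrable function. Passing to the limit and letting $R\to\infty$ gives
$$E[\psi(M)\mid\theta]\ge E\big[\psi(M)e^{b^TFZ-b^TFb/2}\mid\theta\big].$$
Applying this also to $\sup\psi-\psi$ gives equality. Uniqueness of Laplace transforms then proves independence. We now condition on $\theta$. The coverage events are closed in $(Z,M)$, so it suffices to bound their limiting probabilities.

(a) Normalize so that $BVB^T=I$. If $BMB^T$ is singular, the conditional coverage is zero. Otherwise, let its eigenvalues be $e^{y_1},\dots,e^{y_k}$. The conditional coverage is
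$$g(y)=P\Big(\sum_i\xi_i^2e^{-y_i}\le c\Big),\qquad \xi\sim N(0,I_k).$$
The variables $\log\xi_i^2$ have log-concave densities, and $\{v:\sum e^{v_i}\le c\}$ is convex. Thus $g$ is log-concave by Lemma 2. (This is the argument of [17] for unconditional sets.) By symmetry, the tangent plane of $\log g$ at zero gives
$$g(y)\le(1-\alpha)\det(BMB^T)^\beta,\qquad k\beta=\frac{d}{ds}\log P(\chi_k^2\le ce^s)\Big|_{s=0}.$$
Since $x^{-k/2}P(\chi_k^2\le x)$ decreases, $0<\beta\le1/2$. Jensen's inequality and (2) give $Eg\le1-\alpha$. The coverage of $CE_F$ tends to $1-\alpha$, so (6) follows.

(b) By independence, the limiting coverage is exactly $E\pi_j(M_{jj})$. The function $\pi_j$ is strictly increasing and strictly concave, and $E[M_{jj}\mid\theta]\le V_{jj}$. The coverage therefore equals $1-\alpha_j$ precisely when $M_{jj}=V_{jj}$ almost surely. This is also the condition for the limiting MSE to vanish. The equivalence holds along every convergent subsequence, which proves (b).

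(c) Put $\xi_j=Z_j/\sqrt{V_{jj}}$ and $s_j=\sqrt{M_{jj}/V_{jj}}$, and take $g$ from Lemma 2. The limiting coverage of $CI_F$ is $g_0=g(\mathbf1)\ge1-\sum\alpha_j\ge1/2$. Let $\lambda_j=\partial_jg(\mathbf1)$ and $\lambda=\sum\lambda_j$. Mills' inequality gives
$$0\le\lambda_j\le2z_j\phi(z_j)\le\alpha_j(1+z_j^2),$$
so $\lambda\le g_0$. Put $\bar s=\sum\lambda_js_j/\lambda$. We claim that
$$g(s)\le g_0+\tfrac\lambda2(\bar s^2-1).\tag{7}$$

If $\bar s\le1$, log-concavity gives $g(s)\le g_0\exp\{\lambda(\bar s-1)/g_0\}$. Since $\lambda\le g_0$, this bound is concave in $\bar s^2\in[0,1]$, and (7) is its tangent at one.

If $\bar s\ge1$, concavity of $\Phi^{-1}(g)$ and of $\Phi$ on $[0,\infty)$ gives $g(s)\le g_0+\lambda(\bar s-1)$, which implies (7).

Finally, $E\bar s^2\le1$ by Jensen's inequality and (2). Hence $Eg(s)\le g_0$. ∎

Part (b) connects the criterion of [1] with actual coverage. If the average MSE does not vanish, the interval undercovers along a subsequence. The next theorem gives a condition that excludes this, with the supremum over parameters outside the expectation.

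**Theorem 3.** Assume C1–C3 and the information identity at $\theta$. Suppose that, for some neighborhood $O$ of $\theta$ and some $r>\max(1,p/2)$,
$$\sup_{\theta'\in O}E_\theta\|D^2l(X,\theta')\|^r<\infty.\tag{8}$$
Then $H_n\to F(\theta)$ in probability. In every dimension, the statement fails for $r=\max(1,p/2)$.

*Proof:* By uniform integrability, $E_\theta D^2l(X,\theta')\to F$ as $\theta'\to\theta$. The Marcinkiewicz–Zygmund inequality then gives $E\|D^2\Lambda_n(t)-F\|^r\to0$ uniformly on $3K$. Thus $e_n=g_n-\frac12t^TFt$ satisfies $\int_{3K}\|D^2e_n\|^r\to0$ in probability. We may restrict to regular sequences along which this integral tends to zero.

Take $\eta=1$. By Lemma 3, there are sets $T_n\subset K/2$ with $\mathrm{vol}((K/2)\setminus T_n)\to0$ on which the maximal function tends to zero uniformly. For large $n$, we have $T_n\subset\Gamma_n$ and $D^2g_n=F+o(1)$ on $T_n$. Therefore
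$$\int_{T_n}\det D^2G_n\to\mathrm{vol}(V_1^{-1}K/2).$$
On the other hand, Lemma 6(a) gives
$$\int_{\Gamma_n}\det D^2G_n=\mathrm{vol}\,\nabla G_n(\Gamma_n)\le\mathrm{vol}(V_1^{-1}K/2)+o(1).$$
The integral over $\Gamma_n\setminus T_n$ thus vanishes. By Lemma 6(b), the probability that $Z_n\in(K/2)\setminus T_n$ tends to zero. On $E_n\cap\{Z_n\in T_n\}$ we have $H_n=F+o(1)$. Letting $K$ grow proves consistency.

Sharpness is proved in Section IV.A for $r=1$, and in Section IV.B for $r=p/2$ with $p\ge3$. ∎

## IV. Examples

We give two constructions. In both, $\Theta=\mathbb R^p$ and an observation is a pair $(Y,J)$, with $Y\in\mathbb R^p$ and an integer label $J$. Adding an independent uniform variable on $(0,1)$ to $J$ gives an open sample space on which the density is positive and infinitely differentiable.

In both models, $l$ equals $\frac12|Y-\theta|^2$ plus a function whose gradient in $\theta$ is bounded by one. An MLE therefore exists and lies within distance one of $\bar Y$. It is consistent, by identifiability and the uniform law of large numbers on compact sets. Once C1 and C2 are checked, Lemma 1 gives C3.

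### A. Gaussian model with rare labels

The restriction found in Theorem 1 is the only one.

**Theorem 4.** Let $Z\sim N(0,I)$, and let the law of $M$ given $Z$ belong almost surely to $\mathcal Y(I)$. There is a model satisfying C1–C3 and the information identity, with $F(0)=I$, in which $(Z_n,M_n)\to(Z,M)$ in distribution along a subsequence at $\theta=0$.

*Proof:* Extend the potential $h$ of a generator periodically. The convex conjugate of $\frac12|w|^2+h(w)$ has the form $\frac12|y|^2+\chi(y)$, with $\chi$ smooth and periodic and $I+D^2\chi\succ0$. Under the density $\det(I+D^2\chi)$ on the torus, the law of $(I+D^2\chi)^{-1}$ is the given generator.

Average the conditional law of $M$ over small cubes in $Z$, and approximate each average by a generator. Multiply the corresponding functions $\chi$ by smooth cutoffs with values in $[0,1]$ and disjoint compact supports avoiding zero. This gives finite sums
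$$\chi_k(t,y)=\sum_i\zeta_{ki}(t)\chi_{ki}(y)$$
with the following property. Let $\phi_p$ be the $N(0,I)$ density, and give $(t,y)$ the density
$$\phi_p(t)\det(I+D_y^2\chi_k(t,y)).\tag{9}$$
Then the law $\nu_k$ of $(t,(I+D_y^2\chi_k(t,y))^{-1})$ converges to that of $(Z,M)$. Choose $R_k\ge k$ so that $\chi_k=0$ for $|t|\ge R_k$.

Let $Y\sim N(\theta,I)$ be independent of $J$. For $k\ge1$, put
$$P_\theta(J=k)=\beta_k-\tau_k(\theta),\qquad P_\theta(J=-k)=\beta_k'+\tau_k(\theta),$$
$$\tau_k(\theta)=\delta_k^2\chi_k(\sqrt{n_k}\,\theta,\theta/\delta_k).$$
The remaining mass is at $J=0$. Here $n_0=1$, $\beta_k=4^{-k}/n_{k-1}$ and $\beta_k'=4^{-k}/n_k$.

At stage $k$, choose $n_k$ so large that all earlier $\tau_j$ vanish on the ball $|\theta|\le R_k/\sqrt{n_k}$, and that this radius is below $1/k$. Then choose $\delta_k$ so small that $|\tau_k|\le\beta_k'/2$ and $|\nabla\tau_k|\le2^{-k}\beta'_k$. One more requirement on $n_k$ and $\delta_k$ is imposed below.

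The label score is bounded by one, and its information is a uniformly convergent series of continuous functions. Thus C1 and C2 hold, with $F(0)=I$. At each $\theta$, at most one $\tau_k$ has a nonzero derivative, so the information identity holds.

At $\theta=0$ and $n=n_k$, with probability tending to one, no label equals $-k$ or exceeds $k$ in absolute value. On $|t|\le R_k$ we then have
$$\Lambda_n(t)=\tfrac12|t|^2-\xi^Tt-N\log\{1-\tau_k(t/\sqrt n)/\beta_k\},$$
where $\xi\sim N(0,I)$ and $N\sim\mathrm{Bin}(n,\beta_k)$ are independent.

Consider the right side on all of $\mathbb R^p$, with $n$ fixed and $\delta_k\to0$. Uniformly in $t$, its gradient is $t-\xi+o(1)$ and its Hessian is
$$I+\frac{N}{n\beta_k}D_y^2\chi_k\Big(t,\frac{t}{\sqrt n\,\delta_k}\Big)+o(1).$$
When $N/(n\beta_k)$ is close to one, this matrix is positive definite. The critical point is then unique and, given $N$, is a diffeomorphic function of $\xi$. Its density is $\phi_p(t)+o(1)$ times the determinant of the Hessian.

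By the Riemann–Lebesgue lemma, this point and its phase $t/(\sqrt n\,\delta_k)$ modulo one converge jointly to the law (9), with $\chi_k$ multiplied by $N/(n\beta_k)$. That factor tends to one in probability as $n_k\to\infty$. We can therefore take $n_k$ large, and then $\delta_k$ small, so that the law of the critical point and inverse Hessian is within $1/k$ of $\nu_k$ in the Prokhorov metric.

By C3, the actual $Z_{n_k}$ lies in $|t|<R_k$ with probability tending to one. Hence it is this critical point. ∎

To see that (4) is sharp, take $p=1$ and $z=z_1$. Let $M=1$ when $|Z|\le z$. Otherwise, let $M=(1+\epsilon)Z^2/z^2$ with probability $z^2/((1+\epsilon)Z^2)$, and let $M=0$ with the remaining probability. Then $E[M\mid Z]=1$, and the coverage approaches (4) as $\epsilon\to0$.

For the case $r=1$ of Theorem 3, use the same nonconstant $\zeta(t)\chi(y)$ at every stage. The $\tau_k$ have disjoint supports and, for small $\delta_k$, uniformly bounded second derivatives. Thus (8) holds at $\theta=0$ with $r=1$. Yet $M_{n_k}$ has a nondegenerate limit.

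### B. Signal-plus-noise problem

The loss of coverage can be total, even when every noise density is close to the normal one.

**Theorem 5.** For every $p$ there is a location model satisfying C1–C3 in which the smallest eigenvalue of $H_n$ tends to infinity in probability. At every $\theta$, the coverage of each region based on $H_n$ tends to zero. For $p\ge3$, the model can also satisfy the information identity and (8) with $r=p/2$.

*Proof:* Let $P(J=k)=2^{-k}$ for $k\ge1$. Given $J=k$, let $Y-\theta$ have density proportional to
$$\exp\{-\tfrac12|y|^2-\delta_k^2\chi_k(y/\delta_k)\}.$$
Here $\chi_k$ is the $\mathbb Z^p$-periodic extension of $\chi_k^0(y/\rho_k)$, with $\rho_k<1/2$. The function $\chi_k^0\le0$ is smooth and compactly supported in the open unit ball. It has a unique, nondegenerate minimum at zero, of value $-A_k$. Put
$$b_k=4^k\Big(1+\max_{j<k}\|D^2\chi_j\|_\infty\Big),$$
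and choose $\chi_k^0$ with $A_k>pb_k$. Next choose $\rho_k$ small, as specified below. Last, choose $\delta_k\le1$ so that $\delta_k^2\chi_k(\cdot/\delta_k)$ has $C^1$ norm at most one.

Condition C2 holds because this is a smooth location model with a square-integrable score. Condition C1 holds because the mixed derivative is $-I$ on an open set.

Let $k$ be the largest label in the sample. Then $k\to\infty$ in probability, and $n\le4^k$ with probability tending to one. Each observation with label $k$ adds to $L_n$ a lattice of wells, of depth $A_k\delta_k^2$ and radius $\rho_k\delta_k$.

Given the labels, the offsets of these lattices are independent and have uniformly bounded densities on the torus. The probability that two wells overlap is at most $C16^k\rho_k^p$. We make this tend to zero, and work on the event of no overlap.

Let $R$ be $L_n$ with these wells removed, so that $\|D^2R\|\le b_k$. Some well center lies within $\sqrt p\,\delta_k$ of a minimizer of $R$. At that center,
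$$L_n\le\min R+\tfrac12pb_k\delta_k^2-A_k\delta_k^2<\min R.$$
Thus $\hat\theta_n$ lies in a well, and $R(\hat\theta_n)\le\min R+A_k\delta_k^2$. The Hessian bound on $R$ now gives $|\nabla R(\hat\theta_n)|\le\delta_k\sqrt{2b_kA_k}$.

Let $v$ be the position of $\hat\theta_n$ in its well, rescaled to the unit ball. Comparing $L_n(\hat\theta_n)$ with the value at the center of that well yields
$$\chi_k^0(v)\le-A_k+\rho_k\sqrt{2b_kA_k}+\tfrac12b_k\rho_k^2.$$
For small $\rho_k$, this forces $v$ into a neighborhood of zero where $D^2\chi_k^0\succeq c_kI$. The constant $c_k>0$ does not depend on $\rho_k$. Hence
$$nH_n\succeq(c_k\rho_k^{-2}-b_k)I\succeq k4^kI$$
when $\rho_k$ is small enough. Therefore $H_n\succeq kI$. Since $Z_n$ has a nondegenerate normal limit, all the coverages tend to zero.

Now let $p\ge3$. By scaling, the $L^{p/2}$ norm of $D^2\chi_k$ on one period equals that of $D^2\chi_k^0$. We can keep this norm below one while making $A_k$ as large as required. Take a smooth cutoff $0\le\zeta\le1$ that equals one on $|y|\le1/2$ and zero on $|y|\ge1$, and consider
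$$-c'm^{-2/p}\sum_{i=1}^m\zeta(2^iy).$$
The Hessians of the summands are supported on disjoint annuli. The norm is therefore a fixed multiple of $c'$, while the depth $c'm^{1-2/p}$ tends to infinity with $m$. Subtracting a small bump makes the minimum unique and nondegenerate.

The bounded densities of the offsets now give (8) with $r=p/2$. Integration by parts for each label, followed by summation, gives the information identity. ∎

## V. Conclusions and Future Work

We have determined how the observed FIM can behave when the MLE is efficient and the second derivatives are not controlled. Its inverse remains tight, and its limit laws are exactly those described by $\mathcal Y(V)$. On average over the parameter, intervals and ellipsoids based on it are never asymptotically conservative, and they can fail completely. Those based on the expected FIM remain valid. A moment bound of any order above $\max(1,p/2)$ removes the difference, while a bound at that order does not.

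These results are of first order. When both FIMs are consistent, they do not rank the smaller coverage errors that remain. Our proof also uses a continuous component of the score, so it does not cover discrete data. Other open cases are the non-identically distributed and state-space settings of [1], and Bonferroni boxes outside the condition of Theorem 2(c).
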